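\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{dfn}{Definition}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1.}}

\title{Count, Then Merge: An Elementary Proof of the\\ Hybrid Advantage for Graph Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid sequence models combine recurrence with attention. Behrouz et al.\ (2024) justified their use on graphs through a family of connectivity instances with $n$ terminals. One recurrent layer followed by $O(\log n)$ Transformer layers of width $O(n^\epsilon)$ solves these instances, whereas a purely recurrent model needs size polynomial in $n$. Their proof depends on a derandomized algorithm for Massively Parallel Computation, a simulation of that model by Transformers, and a communication lower bound for pointer chasing. We give a short proof that uses none of these. The recurrent layer counts components, and every three attention layers then eliminate an eighth of the labels that remain. The lower bound is a direct encoding of equality. The simpler proof also gives better bounds: the Transformer width falls to $O(\log n)$, and a recurrent model must have depth times width $\Omega(n)$. The known conditional lower bound for Transformers carries over to the same instances, so one family separates the hybrid from both of its components.
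\end{abstract}

\section{Introduction}\label{sec:intro}

Once a graph is written as a list of edges, any sequence model can read it, and connectivity is a basic test of what that model can compute \citep{sht24}. \citet{bbw24} showed that the right architecture depends on the order of the list. Recurrence is efficient when the edges at each vertex are close together, and attention is efficient when they are scattered. Their central result on hybrid models (Theorem~9, formalized in their Appendix~E.3) concerns \emph{factored graphs}, in which long, locally ordered pieces are glued together at $n$ terminals. On these graphs, one recurrent layer followed by $O(\log n)$ Transformer layers of width $O(n^\epsilon)$ decides connectivity, however long the pieces are. A purely recurrent model needs depth $\Omega(n^{1/8})$ or width $\tilde\Omega(n^{1/4})$.

Most of the work in that proof lies in three imported theorems. The upper bound runs the deterministic connectivity algorithm of \citet{cc22} for Massively Parallel Computation (MPC). It turns this algorithm into a Transformer by the simulation theorem of \citet{sht24}, which routes messages between machines using multiple hashing. The lower bound comes from the round complexity of pointer chasing \citep{nw93}. There is a later, direct Transformer construction based on repeated squaring \citep{ms25}, but it needs $n^3$ padding tokens, and a factored graph may have only $n^2$ tokens in all.

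We show that the three theorems can be avoided. For the upper bound, we merge labelled groups of edges by the classical random-mate rule \citep{reif84}. Its coin flips can be replaced by the best of $O(\log n)$ fixed outcomes, and a single attention average scores all of these outcomes at once. For the lower bound, the two parts of the input list names of vertices, and the graph is connected exactly when the names agree.

\head{Contributions and Roadmap}
In \S\ref{sec:setting}, we define the inputs and the models. In \S\ref{sec:results}, we state the separation in a stronger form. We reduce its upper bound to two propositions in \S\ref{sec:upper}, and treat the lower bounds in \S\ref{sec:rnn} and \S\ref{sec:tf}. Complete proofs are in Appendix~\ref{app:proofs}. The only outside result needed for the hybrid construction and the recurrent lower bound is Hoeffding's inequality. The conditional lower bound for Transformers follows the original argument and uses the same two standard facts, stated in Appendix~\ref{app:background}. Appendix~\ref{app:rw} discusses the origin of each idea.

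\section{Graphs as Sequences: The Setting}\label{sec:setting}

\subsection{Tokenization}
The input is a list of edges $e_1,\dots,e_N$, and token $i$ holds the endpoints of $e_i=\{u_i,v_i\}$. Vertex names are positive integers of size $N^{O(1)}$; our lower bounds need only names up to $2N$. We identify a list with the graph formed by its edges and their endpoints. A list is \emph{$k$-local} if $|i-j|\le k$ whenever $e_i$ and $e_j$ share a vertex.

\begin{dfn}\label{dfn:factored}
Split a list of $N=n^2n'$ edges into $n^2$ \emph{blocks} of $n'$ consecutive edges. The list is a \emph{$k$-local $(n,n')$-factored graph} if there are $n$ vertices, called \emph{terminals}, and a bijection between blocks and ordered pairs $(v,w)$ of terminals, such that:
\begin{enumerate}
\item every block is $k$-local;
\item every vertex of block $(v,w)$ other than $v$ and $w$ is \emph{private}, meaning that it is not a terminal and occurs in no other block;
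\item every component of block $(v,w)$ contains $v$ or $w$.
\end{enumerate}
\end{dfn}

This restates the definition of \citet{bbw24}, whose kernel graph has the edge $(v,w)$ when that block connects $v$ to $w$. The model is told neither the terminals nor the bijection. By condition~3, block $(v,v)$ is connected and contains $v$.

\subsection{Sequence Models}
We use the conventions of \citet{bbw24} and \citet{sht24}. All numbers, including partial sums inside attention, have $O(\log N)$ bits. Token-wise maps are arbitrary and may depend on the position. The answer is read at the last token. A \emph{recurrent layer} computes its next hidden state and its output from the previous state and the current token. A single-head \emph{Transformer layer} computes
\[
z_i\ \longleftarrow\ \psi_i\Big(z_i,\ \sum_{j=1}^N \operatorname{softmax}_j\big(\langle Q_i(z_i),K_j(z_j)\rangle\big)\,V_j(z_j)\Big).
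\]
The \emph{depth} $L$ is the number of layers. The \emph{width} $m$ bounds the dimension of tokens and hidden states, and the total dimension of the heads if there are several.

Our lower bound for recurrence also covers two forms of sub-quadratic attention. To treat them together, we assign each model a \emph{bandwidth} $W$:
\begin{itemize}
\item \textbf{Recurrent models} have $W=m$.
\item \textbf{Kernel attention} uses weights $\langle\phi(Q_i(z_i)),\phi(K_j(z_j))\rangle$, possibly normalized, where $\phi$ has dimension $r$. It has $W=mr$.
\item \textbf{Local attention} lets $i$ attend to $j$ only if $|i-j|\le r$ or one of them is among $g$ fixed global positions. It has $W=m(r+g)$.
\end{itemize}

\section{Separating Hybrid Models from Their Components}\label{sec:results}

Call a family of Transformers \emph{standard} if its token-wise maps are in $\mathsf{TC}^0$, as feed-forward networks of constant depth and polynomial size are. Circuit classes are non-uniform throughout.

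\begin{theorem}\label{thm:main}
Let $n\ge2$ and $k,n'\ge1$. Consider the task of deciding connectivity on all $k$-local $(n,n')$-factored graphs.
\begin{enumerate}
\item[(a)] One recurrent layer of width $O(k)$, followed by $O(\log n)$ single-head Transformer layers of width $O(\log n)$, solves the task.
\item[(b)] Every recurrent, kernel-attention or local-attention model that solves the task has $LW=\Omega(n)$.
\item[(c)] Fix $n\ge 2$ and $k\ge9$. Unless $\mathsf{NC}^1=\mathsf{TC}^0$, no family of standard Transformers of constant depth and width $N^{O(1)}$ solves the task for all $n'$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) imply the two bounds quoted in \S\ref{sec:intro}. Part (c) moves Theorem~5 of \citet{bbw24} from local lists to factored graphs.

\subsection{Counting and Merging Components}\label{sec:upper}
The recurrent layer only has to count.

\begin{prop}\label{prop:count}
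A recurrent layer of width $O(k)$ computes the number of components of every prefix of a $k$-local list.
\end{prop}

This tells us which blocks are connected. The other blocks can be discarded, since they join no two terminals. The edges that remain come in at most $n^2$ connected groups, and the cost of finishing depends only on the number of groups.

\begin{prop}\label{prop:merge}
Let $2\le B\le N$. Suppose that each token $i$ holds an edge and a label $\ell_i\in[B]$, and that edges with the same label lie in the same component. Edges may repeat. A single-head Transformer of depth $3\lceil 8\ln B\rceil+1$ and width $O(\log B)$ decides whether the list is connected.
\end{prop}

\head{Takeaway}
On an arbitrary list we can take $\ell_i=i$, which gives depth and width $O(\log N)$ with no padding. The recurrent layer helps by lowering the number of starting labels from $N$ to at most $n^2$. The model never has to find the terminals or build the kernel graph.

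\subsection{Is Recurrence Alone Enough?}\label{sec:rnn}
A layer of bandwidth $W$ moves only $O(W)$ numbers across a cut in the sequence. To prove part (b), we put $n-1$ vertex names on each side of a cut and make connectivity equivalent to their equality. The same argument applies, with the loss of a logarithm, when all names are known in advance.

\begin{prop}\label{prop:fixed}
Consider a recurrent, kernel-attention or local-attention model, and let the vertex set be fixed in advance.
\begin{enumerate}
\item[(i)] Deciding connectivity on graphs with at most $N$ vertices and edges requires $LW=\Omega(N/\log N)$.
\item[(ii)] Deciding it on $1$-local $(n,n')$-factored graphs requires $LW=\Omega(n/\log N)$, even if the terminals and the order of the blocks are also fixed.
\end{enumerate}
\end{prop}

\head{Takeaway}
There is no need to count rounds of communication, because the total number of bits already gives a stronger bound. At depth $N^{1/8}$, part (i) forces bandwidth $\tilde\Omega(N^{7/8})$, where Theorem~3 of \citet{bbw24} has $\tilde\Omega(N^{1/4})$.

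\subsection{Is Attention Alone Enough?}\label{sec:tf}
A single block can encode a product of permutations of five points, and this gives part (c). The comparison with the hybrid is fair. For fixed $n$, the token-wise maps in part (a) act on $O(\log N)$ bits, so they have polynomial-size DNFs and are themselves in $\mathsf{TC}^0$.

\head{Takeaway}
Fix $k=9$ and a large $n$, and let $n'$ grow. Depth times width is $O(\log^2 n)$ for the hybrid and $\Omega(n)$ for every recurrent model. For standard Transformers it is unbounded, unless $\mathsf{NC}^1=\mathsf{TC}^0$.

\section{Conclusion}
The hybrid advantage on factored graphs follows from a component counter, a merging rule that takes three layers, and the pigeonhole principle. Like the original result, ours concerns what the models can represent and says nothing about training. The comparison with Transformers remains conditional.

\begin{thebibliography}{99}

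\bibitem[Barrington(1989)]{bar89}
D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$. \emph{Journal of Computer and System Sciences}, 38(1), 1989.

\bibitem[Behrouz et~al.(2024)]{bbw24}
A.~Behrouz, A.~Parviz, M.~Karami, C.~Sanford, B.~Perozzi, and V.~Mirrokni. Best of both worlds: Advantages of hybrid graph sequence models. arXiv:2411.15671, 2024.

\bibitem[Bhattamishra et~al.(2024)]{bhbk24}
S.~Bhattamishra, M.~Hahn, P.~Blunsom, and V.~Kanade. Separations in the representational capabilities of Transformers and recurrent architectures. arXiv:2406.09347, 2024.

\bibitem[Cooper et~al.(2026)]{cdms26}
J.~Cooper, I.~Diakonikolas, M.~Ma, and F.~Sala. Expressivity-efficiency tradeoffs for hybrid sequence models. arXiv:2603.08859, 2026.

\bibitem[Coy and Czumaj(2022)]{cc22}
S.~Coy and A.~Czumaj. Deterministic massively parallel connectivity. In \emph{STOC}, 2022.

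\bibitem[Eitan et~al.(2026)]{eym26}
Y.~Eitan, G.~Yehudai, and H.~Maron. Improving the expressive power of hybrid sequence models via multi-hop retrieval. arXiv:2610.25250, 2026.

\bibitem[Fischer et~al.(2022)]{fgg22}
M.~Fischer, J.~Giliberti, and C.~Grunau. Improved deterministic connectivity in massively parallel computation. arXiv:2206.01568, 2022.

\bibitem[Henzinger et~al.(1998)]{hrr98}
M.~Henzinger, P.~Raghavan, and S.~Rajagopalan. Computing on data streams. Technical note, DEC Systems Research Center, 1998.

\bibitem[Kushilevitz and Nisan(1997)]{kn97}
E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem[Luby(1986)]{luby86}
M.~Luby. A simple parallel algorithm for the maximal independent set problem. \emph{SIAM Journal on Computing}, 15(4), 1986.

\bibitem[Merrill and Sabharwal(2023)]{ms23}
W.~Merrill and A.~Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. \emph{Transactions of the ACL}, 11, 2023.

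\bibitem[Merrill and Sabharwal(2025)]{ms25}
W.~Merrill and A.~Sabharwal. A little depth goes a long way: The expressive power of log-depth transformers. arXiv:2503.03961, 2025.

\bibitem[Merrill et~al.(2026)]{olmo26}
W.~Merrill, Y.~Li, T.~Romero, et~al. Olmo Hybrid: From theory to practice and back. arXiv:2604.03444, 2026.

\bibitem[Nisan and Wigderson(1993)]{nw93}
N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 22(1), 1993.

\bibitem[Reif(1984)]{reif84}
J.~H. Reif. Optimal parallel algorithms for graph connectivity. Technical report, Harvard University, 1984.

\bibitem[Sanford et~al.(2024)]{sht24}
C.~Sanford, D.~Hsu, and M.~Telgarsky. Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268, 2024.

\bibitem[Shiloach and Vishkin(1982)]{sv82}
Y.~Shiloach and U.~Vishkin. An $O(\log n)$ parallel connectivity algorithm. \emph{Journal of Algorithms}, 3(1), 1982.

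\bibitem[Weiss et~al.(2021)]{wgy21}
G.~Weiss, Y.~Goldberg, and E.~Yahav. Thinking like Transformers. In \emph{ICML}, 2021.

\bibitem[Ye et~al.(2026)]{ye26}
X.~Ye, X.~He, C.~Liao, C.~Wu, and P.~Lu. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763, 2026.

\end{thebibliography}

\appendix

\section{Backgrounds}\label{app:background}
The following two facts are used only for Theorem~\ref{thm:main}(c).

\begin{fact}[\citealp{bar89}]\label{fact:bar}
For each language in $\mathsf{NC}^1$ and each input length, there is a polynomially long sequence $\sigma_1,\dots,\sigma_T$ of permutations of $[5]$, each determined by one input bit, whose product $\sigma_T\circ\dots\circ\sigma_1$ is a $5$-cycle on inputs in the language and the identity on all other inputs.
\end{fact}

\begin{fact}[\citealp{ms23}]\label{fact:tc}
A family of standard Transformers of constant depth, polynomial width and logarithmic precision is computed by $\mathsf{TC}^0$ circuits.
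\end{fact}

Polynomial width causes no difficulty in Fact~\ref{fact:tc}. Each scalar operation in attention acts on $O(\log N)$ bits, and sums of polynomially many terms are in $\mathsf{TC}^0$.

\section{Related Work}\label{app:rw}

\paragraph{Parallel Connectivity.}
Merging across a random bipartition is the random-mate method of \citet{reif84}. Removing randomness by searching a small sample space is also classical \citep{luby86}. The closest precedent for our merging step is the MPC algorithm of \citet{fgg22}. Working on a subgraph of maximum degree two, it computes a coloring, tries polylogarithmically many hash functions on the colors, and keeps the largest matching found. We likewise try every candidate, but apply one fixed family of sets directly to the labels, with no degree reduction, coloring or matching. The deterministic algorithm of \citet{sv82} is another route to logarithmic time. It maintains a pointer forest and needs an analysis of tree heights, neither of which appears here.

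\paragraph{Transformers for Graph Algorithms.}
\citet{sht24} proved that logarithmic depth and width $O(N^\epsilon)$ suffice for connectivity. Their simulation covers general MPC protocols and also gives bounds in terms of the diameter, which we do not recover. \citet{ms25} handle directed reachability using cubic padding. The use of attention for selection and counting, as in Lemma~\ref{lem:select}, is standard \citep{wgy21,sht24}.

\paragraph{Lower Bounds and Hybrid Models.}
Lemma~\ref{lem:cut} is the textbook fooling-set argument for equality \citep{kn97}, combined with layer-by-layer simulations like those of \citet{sht24}. Communication arguments of this kind were applied to streaming connectivity by \citet{hrr98} and to recurrent networks by \citet{bhbk24}. The sliding window in Proposition~\ref{prop:count} and the reduction from permutation products come from \citet{bbw24}. We only replace their flag for abandoned components by a counter, and drop the auxiliary edges from their reduction. Later work separates hybrids from pure models on other tasks \citep{cdms26,olmo26}. In particular, \citet{olmo26} obtain a separation from both components for state-based recall. Limitations of hybrids are studied by \citet{ye26} and \citet{eym26}.

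\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Two Attention Primitives}

\begin{lemma}\label{lem:select}
One single-head Transformer layer can perform either operation below, followed by any token-wise update.
\begin{itemize}
\item \textbf{Sum.} Each token supplies a vector in $\{0,1\}^T$, and all tokens learn the sum. The head has dimension $T$.
\item \textbf{Select.} Each token holds $O(1)$ integer registers of size $N^{O(1)}$, one of which is its position. Let $P(i,j)$ and $R(i,j)$ be fixed integer polynomials in the registers of tokens $i$ and $j$, with $P(i,i)=0$. Each token $i$ learns the registers of the first $j$ that maximizes $R(i,j)$ subject to $P(i,j)=0$. The head has dimension $O(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
For a sum, attend uniformly, multiply by $N$, and round.

For a selection, choose an integer $C=N^{O(1)}$ that exceeds $8$, $N$, every $2|R(i,j)|$, and the absolute value of every register. The desired $j$ is the unique maximizer of the integer
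\[
s(i,j)=-C^2P(i,j)^2+C\,R(i,j)-j .
\]
This is a sum of $O(1)$ monomials, each a function of token $i$ times a function of token $j$. Hence $C\,s(i,j)$ is an inner product of a query and a key of dimension $O(1)$. With these scores, every other position has weight at most $e^{-C}$. Take the registers as values. Each coordinate of the output is then within $2CNe^{-C}<1/4$ of the desired register, and rounding recovers it. The scores are integers of size $N^{O(1)}$ and the weights lie in $[0,1]$, so $O(\log N)$ bits suffice.
\end{proof}

We use two constraints. ``Same label'' is $P=\ell_i-\ell_j$, and ``shares a vertex'' is
\[
P=(u_i-u_j)(u_i-v_j)(v_i-u_j)(v_i-v_j).
\]

\subsection{The Hybrid Construction}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
The state holds the number $c$ of components of the current prefix, and the last $k$ edges, partitioned into classes according to their component in that prefix. By locality, every earlier edge that touches the next edge $e$ is stored. If $e$ touches $d$ classes, it therefore touches exactly $d$ components. Set $c\leftarrow c+1-d$, form one class from $e$ and those $d$ classes, and retain only the last $k$ edges.
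\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:merge}]
Let $T=\lceil64\ln B\rceil$. Fix sets $S_1,\dots,S_T\subseteq[B]$ such that
\begin{equation}\label{eq:sets}
\big|\{s:\ a\in S_s,\ b\notin S_s\}\big|\ \ge\ T/8
\qquad\text{for all distinct } a,b\in[B].
\end{equation}
Such sets exist. For independent uniformly random sets, the left side is binomial with mean $T/4$. By Hoeffding's inequality it is below $T/8$ with probability at most $e^{-T/32}\le B^{-2}$, and there are fewer than $B^2$ pairs. The sets do not depend on the input and are built into the token-wise maps.

A \emph{round} consists of three layers, each given by Lemma~\ref{lem:select}.
\begin{enumerate}
\item Among the tokens $j$ that share a vertex with it, token $i$ selects one maximizing $(\ell_j-\ell_i)^2$ and stores $a_i=\ell_j$.
\item Among the tokens $j$ with the same label as its own, token $i$ selects the first one maximizing $(a_j-\ell_j)^2$. This $j$ depends only on the label $\ell=\ell_i$. Call it the \emph{leader} of $\ell$, and put $f(\ell)=a_j$. Token $i$ now knows $f(\ell_i)$ and whether it is the leader.
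\item Let $D_s$ be the set of labels $\ell$ in use with $\ell\in S_s$ and $f(\ell)\notin S_s$. The leader of $\ell$ supplies the vector $(\mathbf 1[\ell\in D_s])_{s\le T}$, and all other tokens supply zero. The sum reveals every $|D_s|$. For the first $s$ that maximizes $|D_s|$, each token with $\ell_i\in D_s$ changes its label to $f(\ell_i)$.
\end{enumerate}
Run $\lceil8\ln B\rceil$ rounds, and accept if all labels are equal. One more selection, maximizing $(\ell_j-\ell_i)^2$ over all $j$, tests this.

Some edge labelled $\ell$ shares a vertex with some edge labelled $f(\ell)$. Thus each label stays inside one component, and a disconnected list is rejected.

Now suppose that the list is connected and that a round starts with $M\ge2$ labels in use. Every label then touches a different label, so steps 1 and 2 give $f(\ell)\ne\ell$ for all $\ell$ in use. By \eqref{eq:sets}, $\sum_s|D_s|\ge MT/8$, so the chosen $s$ has $|D_s|\ge M/8$. The labels in $D_s$ lie in $S_s$, and they are replaced by existing labels outside $S_s$. They all disappear, leaving at most $7M/8$ labels. Since $B(7/8)^{8\ln B}\le1$, the rounds reach a single label, which then never changes. The list is accepted.
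\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Run the layer of Proposition~\ref{prop:count}, using a counter to restart it at each block, and output each edge together with the current value of $c$. Give token $i$ the label $\ell_i=\lceil i/n'\rceil$. Each token selects the last token with the same label, and so learns whether its block is connected. Call the connected blocks \emph{kept}. All blocks $(v,v)$ are kept, so every terminal lies on a kept edge.

Any other block has two components, each consisting of one terminal and some private vertices. Such a component meets the rest of the graph only at its terminal. Deleting its edges and private vertices therefore leaves the number of components of the graph unchanged. Hence the input is connected if and only if the union of the kept blocks is connected.

With a second selection, which maximizes the indicator of being kept, every token outside the kept blocks copies the edge and label of the first kept token. Now apply Proposition~\ref{prop:merge} with $B=n^2$.
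\end{proof}

\subsection{Recurrent and Sub-Quadratic Models Cannot Test Equality}

\begin{lemma}\label{lem:cut}
Let $(E_x)_{x\in X}$ and $(F_y)_{y\in X}$ be two families of edge lists, each of a fixed length, such that the concatenation $E_xF_y$ is connected if and only if $x=y$. A model of depth $L$ and bandwidth $W$ that is correct on all these inputs has $LW=\Omega(\log|X|/\log N)$.
\end{lemma}

\begin{proof}
Alice holds $E_x$ and Bob holds $F_y$. They evaluate the model on their own positions, exchanging $O(W)$ numbers per layer:
\begin{itemize}
\item For a recurrent layer, Alice sends her last hidden state.
\item For kernel attention, they exchange their parts of the sums $\sum_j\phi(K_j(z_j))V_j(z_j)^\top$ and $\sum_j\phi(K_j(z_j))$.
\item For local attention, they exchange the global tokens and the tokens within distance $r$ of the cut. They then exchange their parts of the softmax numerator and denominator for each global position.
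\end{itemize}
The transcript has $O(LW\log N)$ bits, and Bob obtains the answer. Suppose that $(x,x)$ and $(y,y)$ have the same transcript for some $x\ne y$. By induction on the messages, $(x,y)$ has that transcript too. Bob then gives the same answer on $(x,y)$ as on $(y,y)$, which is an error. So there are at least $|X|$ transcripts.
\end{proof}

Below, a \emph{pendant path} for block $(v,w)$ is a path of $n'$ edges that starts at $v$ and otherwise uses private vertices. The edges of a path are listed in order, which makes it $1$-local.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose disjoint sets $X_1,\dots,X_{n-1}\subseteq\{N+1,\dots,2N\}$, each of size $N/n\ge\sqrt N$, and let $X$ be their product. Given $x,y\in X$, take as terminals a fixed vertex $h$ and the vertices $y_1,\dots,y_{n-1}$.

The list $E_x$ consists of the $n-1$ blocks $(h,y_i)$, where block $(h,y_i)$ is a path of $n'$ edges from $h$ to $x_i$. The list $F_y$ consists of all other blocks, each a pendant path. Apart from the $x_i$ and $y_i$ there are at most $N$ vertices, and we give them fixed names in $[N]$. Then $E_x$ depends only on $x$, and $F_y$ only on $y$.

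If $x_i=y_i$, block $(h,y_i)$ joins $h$ to $y_i$. Otherwise $x_i$ is private, the block is a pendant path, and $y_i$ is not connected to $h$. So $E_xF_y$ is always a $1$-local $(n,n')$-factored graph, and it is connected if and only if $x=y$. Since $\log|X|\ge\frac{n-1}{2}\log N$, Lemma~\ref{lem:cut} gives $LW=\Omega(n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Take vertices $a$, $b$ and $w_{i,c}$ for $i\in[t]$ and $c\in\{0,1\}$. For $x,y\in\{0,1\}^t$, let $E_x$ contain the edges $(a,w_{i,x_i})$, and let $F_y$ contain $(b,a)$ and the edges $(b,w_{i,1-y_i})$. Every $w_{i,c}$ is connected to $a$ if and only if $x=y$.

For (i), let $t=\lfloor(N-2)/4\rfloor$, and add to $F_y$ a pendant edge at each $w_{i,c}$ so that every vertex occurs. The graph has $4t+2$ vertices and $4t+1$ edges.

For (ii), let $t=\lfloor(n-2)/2\rfloor$. The terminals are $a$, $b$ and the $w_{i,c}$; if $n$ is odd, add one more terminal $b'$ and put $(b,b')$ in $F_y$. Replace each edge by a path of $n'$ edges in the block of that ordered pair, and make all other blocks pendant paths. Use a fixed order in which the blocks $(a,\cdot)$ come first, and cut after them. The number of private vertices on each side is independent of $x$ and $y$, so the two sides can name them using two fixed sets.

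In both cases, Lemma~\ref{lem:cut} gives $LW=\Omega(t/\log N)$.
\end{proof}

\subsection{One Block Encodes a Product of Permutations}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take a language in $\mathsf{NC}^1$ and the permutations $\sigma_1,\dots,\sigma_T$ of Fact~\ref{fact:bar}, padded with identities so that $T\ge2$. For $i=1,\dots,T$ in order, list the five edges
\[
\{(i-1,c),\ (i,\sigma_i(c))\},\qquad c\in[5].
\]
They form five disjoint paths. Put $v=(0,1)$, identify $(0,2),\dots,(0,5)$ into one vertex $w$, and identify $(T,2),\dots,(T,5)$ into one vertex $z$. Each vertex meets at most two consecutive groups of five edges, so the list is $9$-local.

Four of the paths start at $w$. If the product is the identity, the path from $v$ ends at $(T,1)$ and forms a second component. If the product is a $5$-cycle, that path ends at $z$, as do three paths from $w$, and the list is connected.

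Use this list as block $(v,w)$, with $n'=5T$. For each of $n-2$ further terminals $u$, let block $(v,u)$ be a path from $v$ to $u$. Make all remaining blocks pendant paths. The result is a $9$-local $(n,n')$-factored graph that is connected exactly on inputs in the language, and each of its tokens depends on at most one input bit. By Fact~\ref{fact:tc}, Transformers as in part (c) would place the language in $\mathsf{TC}^0$.
\end{proof}

\end{document}
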